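\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cKb}{\overline{\mathcal{K}}}
\newcommand{\cD}{\mathcal{D}}

\title{\LARGE \bf Exact matrix conditions for Brockett decentralized stabilization\\ by all sufficiently large time-varying gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun proved that a minimum-phase linear system is stabilized by every sufficiently large time-varying diagonal output gain if $CB$ is a Hurwitz H-matrix. This paper replaces that hypothesis by necessary and sufficient conditions. It treats square systems with $B$ and $C$ of full rank, and symmetric block-diagonal gains, which include the diagonal ones. First, stabilization by all large gains forces relative degree one, minimum phase and uniform exponential stability. It holds for all minimum-phase systems with a given $CB$ if and only if $CB$ satisfies certain matrix measure inequalities in some norm. Second, if every station has at least two channels, or if one has and the stations are strongly connected through $CB$, the exact condition is explicit: the system is minimum phase, and $CB$ becomes symmetric negative definite when its block rows are multiplied by suitable positive numbers. Third, if the derivative of the inverse gain is small enough, minimum phase and a block form of strong D-stability suffice, with bounds independent of the sizes and ratios of the gains. These two conditions are also necessary if the property is to survive perturbations of the system.
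\end{abstract}

\section{Introduction}
One of the open problems of Brockett \cite{brockett} concerns several controllers acting on one plant:
\begin{itemize}
\item For constant matrices $A$, $B_i$, $C_i$, decide whether some time-dependent gains $K_i(t)$ make
\begin{align}\label{eq:brockett}
\dot x=Ax+\sum_{i=1}^r B_iK_i(t)C_ix
\end{align}
asymptotically stable.
\end{itemize}
For scalar gains, Sun \cite[Theorem 3]{sun} gave the following answer. If the system is minimum phase and $CB$ is a Hurwitz H-matrix, then \emph{every} choice of gains above certain thresholds gives exponential convergence. The stations therefore need no coordination. We call this conclusion the \emph{threshold property}, and the aim of this paper is to determine when it holds.

\subsection{Background and relevant literature}
Much of the work on Brockett's problem constructs one particular periodic gain \cite{moreau,allwright}. Stabilization by all large gains belongs instead to high-gain control. If all channels share one scalar gain, it is enough that the system be minimum phase and $CB$ be Hurwitz \cite{byrnes}. For independent gains, two sufficient conditions are well known. One is the H-matrix condition, used in \cite{sun21} for adaptive stabilization and in \cite{sun} for systems with zeros. The other is symmetry and negative definiteness of $CB$ up to scaling, which comes from passivity \cite{fradkov}. The extension of the H-matrix theorem to block-diagonal gains is announced in \cite{sun} as future work.

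Large \emph{constant} gains lead to multiparameter singular perturbations. There the relevant notions are D-stability \cite{khalil} and its robust form, strong D-stability \cite{abed,hartfiel}. A Lyapunov characterization of the robust form was recently given in \cite{casasanta}.

\subsection{Solutions proposed in this paper}
We consider square systems with $B$ and $C$ of full rank and symmetric gains $K_i(t)$ of any size.
\begin{itemize}
\item Theorem~\ref{thm:exact} characterizes the threshold property by matrix measure inequalities. It shows that two hypotheses of \cite{sun}, minimum phase and invertibility of $CB$, are necessary. It replaces the third by the weakest condition on $CB$ that works for all minimum-phase systems, and it identifies the supremum of the attainable uniform decay rates.
\item Theorem~\ref{thm:rigid} gives an explicit test when every station is multivariable, or when one is and the stations are strongly connected. In these cases the passivity condition is necessary. In particular, the H-matrix theorem does not extend to arbitrary large symmetric block gains.
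\item Theorem~\ref{thm:slow} gives the block extension that does hold. It covers gains whose inverse has a small derivative, and so all sufficiently large gains with a given bound on $\|\dot K\|$. Its matrix condition is exact among conditions that survive perturbations of the system.
\end{itemize}

Section~\ref{sec:form} states the problem and Section~\ref{sec:prelim} collects the supporting lemmas. The three theorems are proved in Section~\ref{sec:main} and compared with earlier work in Section~\ref{sec:disc}. Section~\ref{sec:concl} concludes.

\section{Problem formulation}\label{sec:form}
In \eqref{eq:brockett}, let $x\in\R^n$, and let station $i$ have $m_i$ inputs and $m_i$ outputs. It is \emph{scalar} if $m_i=1$ and \emph{multivariable} otherwise. Put $m=\sum_i m_i$, and stack the $B_i$ and $C_i$ into $B\in\R^{n\times m}$ and $C\in\R^{m\times n}$. The closed loop is
\begin{align}\label{eq:cl}
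\dot x=(A+BK(t)C)x .
\end{align}
Let $\cK$ be the set of symmetric positive definite block-diagonal matrices with block sizes $m_1,\dots,m_r$, and let $\cKb$ be its closure. A \emph{gain} is a locally integrable function with values in $\cK$. The setting of \cite{sun} is that of scalar stations.

\begin{assumption}\label{as:rank}
$\operatorname{rank}B=\operatorname{rank}C=m$.
\end{assumption}

This assumption is in force throughout. We do not assume that $CB$ is invertible.

\begin{definition}
The system $(A,B,C)$ has the \emph{threshold property} if there is $\bar k>0$ such that all solutions of \eqref{eq:cl} tend to zero for every continuous gain with $K(t)\succeq\bar kI$ for all $t\ge0$.
\end{definition}

\begin{remark}
In \cite{sun} each station has its own threshold, imposed from some time $\bar t$ on. Taking the largest threshold and restarting at $\bar t$ gives the form above.
\end{remark}

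\begin{problem}
Find necessary and sufficient matrix conditions for the threshold property, and for its analogue with a limit on the speed of the gains.
\end{problem}

\section{Preliminaries and supporting results}\label{sec:prelim}
\subsection{Notations}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. Other norms are written $|\cdot|_*$. The letters $i,j$ index stations, the letters $a,b$ index the $m$ channels, and $e_a$ is a coordinate vector. We put
\[
F=CB,\qquad G=-F=(g_{ab}).
\]
The \emph{station graph} has an edge $j\to i$ when $C_iB_j\ne0$. The set $\cD$ consists of the matrices $\operatorname{blk-diag}(d_iI_{m_i})$ with all $d_i>0$. They commute with every element of $\cKb$. The transition matrix of \eqref{eq:cl} is $\Phi(t,s)$, and that of $\dot y=FK(t)y$ is $\Psi(t,s)$.

The matrix measure of a norm is
\[
\mu_*(M)=\lim_{t\downarrow0}\frac{|I+tM|_*-1}{t}=\lim_{t\downarrow0}\frac{|e^{tM}|_*-1}{t}.
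\]
It is subadditive and positively homogeneous. Solutions of $\dot x=M(t)x$ satisfy the Coppel inequality $|x(t)|_*\le|x(s)|_*\exp\int_s^t\mu_*(M)$ for $t\ge s$; see \cite{desoer}.

\subsection{Special matrices}
\begin{itemize}
\item $F$ is a \textbf{Hurwitz H-matrix} exactly when there are weights $v_a>0$ with $v_ag_{aa}>\sum_{b\ne a}v_b|g_{ba}|$ for all $a$; see \cite{sun21}.
\item $F$ is \textbf{contractive} if there is a norm on $\R^m$ with
\begin{align}\label{eq:contr}
\mu_*(FH)\le0\ \ \forall H\in\cKb,\qquad \mu_*(F)<0 .
\end{align}
For scalar stations it is enough to test the $m$ matrices $H=e_ae_a^T$.
\item $F$ is \textbf{negative symmetrizable} if $DF$ is symmetric negative definite for some $D\in\cD$.
\item $F$ is \textbf{strongly $\cK$-stable} if $F'K$ is Hurwitz for all $K\in\cK$ and all $F'$ in a neighborhood of $F$. For scalar stations this is \textbf{strong D-stability} \cite{abed}.
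\end{itemize}
If $F$ is negative symmetrizable, then $DG^{-1}=D(DG)^{-1}D$ is symmetric positive definite. Along $\dot y=FHy$ we have
\begin{align}\label{eq:passive}
\tfrac{d}{dt}\,y^TDG^{-1}y=-2y^TDHy .
\end{align}
Hence $F$ is contractive.

\subsection{Uniform convergence over all large gains}
The next lemma adapts a standard argument for linear differential inclusions \cite{molchanov} to an unbounded set of gains.

\begin{lemma}\label{lem:unif}
If the threshold property holds with threshold $\bar k$, there are $M,\lambda>0$ such that
\begin{align}\label{eq:ues}
\|\Phi(t,s)\|\le Me^{-\lambda(t-s)},\qquad t\ge s,
\end{align}
for every gain with $K\succeq\bar kI$.
\end{lemma}
\begin{proof}
All gains in this proof satisfy $K\succeq\bar kI$. Call a gain on a compact interval a \emph{piece} if it is continuous and equals $\bar kI$ at both ends. Pieces concatenate to continuous gains. They are dense in $L^1$, and transition matrices depend continuously on the gain in $L^1$.

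Suppose that the set of all transition matrices is unbounded. Then pieces of length at least one give transition matrices of arbitrarily large norm. Given the invertible transition matrix $\Pi$ of the pieces chosen so far, choose the next piece with transition matrix $S$ such that $\|S\|\ge\|\Pi^{-1}\|$. Then $\|S\Pi\|\ge1$. Repeating this contradicts the threshold property. So all transition matrices have norm at most some $M'$.

Suppose next that for every integer $N$ some gain has $\|\Phi(N,0)\|>1/2$. That gain has $\|\Phi(l,0)\|\ge1/(2M')$ for all $l\le N$. A diagonal argument gives limits $\bar S_1,\bar S_2,\dots$ of transition matrices over unit intervals with
\[
\|\bar S_l\cdots\bar S_1\|\ge1/(2M')\quad\text{for all }l .
\]
Choose pieces of length one whose transition matrices $S_l$ satisfy $\sum_l\|S_l-\bar S_l\|\le1/(4M'^3)$. Telescoping gives $\|S_l\cdots S_1\|\ge1/(4M')$ for all $l$, again a contradiction. Thus there is $N$ with $\|\Phi(N,0)\|\le1/2$ for every gain. Together with the bound $M'$ and time shifts, this gives \eqref{eq:ues}.
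\end{proof}

\subsection{Solution bounds for minimum-phase systems}
Let $F$ be invertible. As in \cite{isidori,sun}, there are coordinates $(z,y)$ with $y=Cx$ in which \eqref{eq:cl} reads
\begin{align}\label{eq:nf}
\dot z&=A_{11}z+A_{12}y,\nonumber\\
\dot y&=A_{21}z+(A_{22}+FK(t))y .
\end{align}
The zeros of the system are the eigenvalues of $A_{11}$. Let $-\beta_0$ be their largest real part, with $\beta_0=\infty$ if $n=m$. Minimum phase means $\beta_0>0$. As $k\to\infty$,
\begin{align}\label{eq:zeros}
k^{-m}\det(sI-A-kBC)\to\det G\,\det(sI-A_{11})
\end{align}
coefficientwise. So every zero is a limit of eigenvalues of $A+kBC$.

\begin{lemma}\label{lem:inter}
Let $\|e^{A_{11}t}\|\le M_0e^{-\beta t}$ for $t\ge0$, and let $0<\lambda<\beta$. Suppose that a gain satisfies
\begin{align}\label{eq:fast}
\|\Psi(t,s)\|\le M_1e^{-c\bar k(t-s)},\qquad t\ge s,
\end{align}
where
\begin{align}\label{eq:thr}
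c\bar k>\lambda+M_1\Big(\|A_{22}\|+\frac{M_0\|A_{12}\|\|A_{21}\|}{\beta-\lambda}\Big).
\end{align}
Then \eqref{eq:ues} holds, with $M$ depending only on the system and on these constants.
\end{lemma}
\begin{proof}
Let $\hat z$ and $\hat y$ be the maxima of $e^{\lambda(t-s)}\|z(t)\|$ and $e^{\lambda(t-s)}\|y(t)\|$ over $t\in[s,T]$. Variation of constants gives
\begin{align*}
\hat z&\le M_0\|z(s)\|+\frac{M_0\|A_{12}\|}{\beta-\lambda}\,\hat y,\\
\hat y&\le M_1\|y(s)\|+\frac{M_1}{c\bar k-\lambda}\big(\|A_{21}\|\hat z+\|A_{22}\|\hat y\big).
\end{align*}
Insert the first inequality into the second. By \eqref{eq:thr}, the coefficient of $\hat y$ on the right is less than one. The resulting bound does not depend on $T$.
\end{proof}

\subsection{Lyapunov equations of strongly stable matrices}
The following fact is part of the known description of strongly D-stable matrices \cite{hartfiel}. We include a proof.

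\begin{lemma}\label{lem:pivot}
Let $-G$ be strongly D-stable. Then all principal submatrices of $G$ are invertible. Moreover, let $I,J$ be disjoint index sets with $J\neq\emptyset$, and put $\Delta=G_{JJ}-G_{JI}G_{II}^{-1}G_{IJ}$. Then $-\Delta\Lambda$ is Hurwitz for every positive diagonal $\Lambda$.
\end{lemma}
\begin{proof}
Assume for the moment that $G_{II}$ is invertible. Put $E_J=\Lambda^{-1}$, and obtain $G'$ from $G$ by subtracting $\theta E_J$ from $G_{JJ}$, with $\theta>0$ small. For every positive diagonal $E=\operatorname{diag}(\epsilon_a)$ that extends $E_J$, the polynomial $\det(sE+G')$ has no zero with $\operatorname{Re}s>0$.

Divide it by $\prod_{a\notin I\cup J}s\epsilon_a$. Let $\epsilon_a\to0$ for $a\in I$, and $\epsilon_a\to\infty$ for $a\notin I\cup J$. The limit is $\det G_{II}\,\det((s-\theta)E_J+\Delta)$. By Hurwitz's theorem it has no zero with $\operatorname{Re}s>0$. So $-\Delta\Lambda$ is Hurwitz. The case $I=\emptyset$ shows that all principal submatrices are invertible, which justifies the initial assumption.
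\end{proof}

Let $\mathcal O$ be the compact set of products of a block-diagonal orthogonal matrix and a permutation matrix. Each element of $\cK$ can be written $O\Lambda O^T$ with $O\in\mathcal O$ and $\Lambda$ diagonal with ordered entries. If $F$ is strongly $\cK$-stable, then $O^TFO$ is strongly D-stable for every $O\in\mathcal O$.

\begin{lemma}\label{lem:sylv}
Let $F$ be strongly $\cK$-stable. There is $c_1>0$ such that
\begin{align}\label{eq:sylv}
\|XE\|+\|EX\|\le c_1\|EXG+G^TXE\|
\end{align}
for all $E\in\cK$ and all $X\in\R^{m\times m}$, symmetric or not.
\end{lemma}
\begin{proof}
Otherwise there is a sequence $(X_\nu,E_\nu)$ for which the left side equals one and $E_\nu X_\nu G+G^TX_\nu E_\nu\to0$. Conjugate by $O_\nu\in\mathcal O$, so that $E_\nu$ becomes diagonal with nondecreasing entries $\epsilon_a$. Pass to a subsequence along which
\begin{itemize}
\item $O_\nu^TGO_\nu\to\hat G$, where $-\hat G$ is strongly D-stable;
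\item $X_\nu E_\nu\to Z$ and $E_\nu X_\nu\to Z'$;
\item all ratios $\epsilon_a/\epsilon_b$ converge in $[0,\infty]$.
\end{itemize}
Then $\|Z\|+\|Z'\|=1$ and $Z'\hat G+\hat G^TZ=0$.

Group the indices into consecutive clusters, within which the ratios have finite positive limits. Since $(EX)_{ab}=(\epsilon_a/\epsilon_b)(XE)_{ab}$, the matrix $Z'$ is block lower triangular and $Z$ is block upper triangular with respect to the clusters. Their diagonal blocks have the form $Z'_l=\hat E_l\hat X_l$ and $Z_l=\hat X_l\hat E_l$, with $\hat E_l$ positive diagonal.

By Lemma~\ref{lem:pivot} we can write $\hat G=L\Delta U$, with $L$ block unit lower triangular, $U$ block unit upper triangular and $\Delta=\operatorname{blk-diag}(\Delta_l)$. Then
\begin{align}\label{eq:tri}
U^{-T}Z'L\Delta=-\Delta^TL^TZU^{-1}.
\end{align}
The left side is block lower triangular and the right side is block upper triangular, so both are block diagonal. The diagonal blocks give
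\[
\hat X_l(\Delta_l\hat E_l^{-1})+(\Delta_l\hat E_l^{-1})^T\hat X_l=0 .
\]
By Lemma~\ref{lem:pivot}, $-\Delta_l\hat E_l^{-1}$ is Hurwitz, so $\hat X_l=0$. Both sides of \eqref{eq:tri} therefore vanish. Hence $Z=Z'=0$, a contradiction.
\end{proof}

\section{Main results}\label{sec:main}
\subsection{The exact condition for arbitrary large gains}
\begin{theorem}\label{thm:exact}
(a) The following statements are equivalent.
\begin{enumerate}
\item $(A,B,C)$ has the threshold property.
\item There are $\bar k,M,\lambda>0$ such that \eqref{eq:ues} holds for every gain with $K\succeq\bar kI$.
\item There are $\bar k>0$ and a norm on $\R^n$ with
\[
\mu_*(BHC)\le0\ \ \forall H\in\cKb,\qquad\mu_*(A+\bar kBC)<0 .
\]
\end{enumerate}
They imply that $CB$ is invertible, that the system is minimum phase, and that $\lambda\le\beta_0$.

(b) Let $F$ be invertible. Every minimum-phase system with $CB=F$ has the threshold property if and only if $F$ is contractive. In that case every rate $\lambda\in(0,\beta_0)$ is attained in \eqref{eq:ues} with a threshold given by \eqref{eq:thr}. Here $c=-\mu_*(F)$, and $M_1$ is the distortion between $\|\cdot\|$ and the norm in \eqref{eq:contr}.
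\end{theorem}
\begin{proof}
(a) Lemma~\ref{lem:unif} gives 1)$\Rightarrow$2). Assume 2) and define
\[
|x|_*=\sup\{e^{\lambda t}\|\Phi(t,0)x\|:\ t\ge0,\ K\succeq\bar kI\}.
\]
This is a norm, and concatenation of gains gives $|\Phi(t,0)|_*\le e^{-\lambda t}$. The constant gain $\bar kI+\theta H$ therefore yields
\[
\mu_*(A+\bar kBC+\theta BHC)\le-\lambda\qquad(\theta\ge0).
\]
Taking $\theta=0$, and then dividing by $\theta$ and letting $\theta\to\infty$, proves 3). If 3) holds and $K\succeq\bar kI$, subadditivity gives $\mu_*(A+BKC)\le\mu_*(A+\bar kBC)<0$. The Coppel inequality then gives 1).

By 3), $e^{tBC}$ is bounded for $t\ge0$. So $BC$ has no nontrivial Jordan block at zero, and $\operatorname{rank}B(CB)C=\operatorname{rank}BC=m$. Hence $CB$ is invertible. By 2), the eigenvalues of $A+kBC$ have real part at most $-\lambda$ for all $k\ge\bar k$. Now \eqref{eq:zeros} gives $\beta_0\ge\lambda>0$.

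(b) The system $(0,F,I)$ has no zeros, so it is minimum phase. For this system, statement 3) is \eqref{eq:contr}. This proves necessity. Conversely, if $F$ is contractive and $K\succeq\bar kI$, then
\[
\mu_*(FK)\le\bar k\mu_*(F)+\mu_*(F(K-\bar kI))\le-c\bar k .
\]
So \eqref{eq:fast} holds, and Lemma~\ref{lem:inter} applies with any $\beta\in(\lambda,\beta_0)$.
\end{proof}

The next corollary shows what is gained in the setting of \cite{sun}. It uses a theorem of G\"unt\"urk and Thao \cite{gunturk}; see also \cite{vladimirov}. In finite dimension it states the following. Given finitely many subspaces of a Euclidean space, there is $c_0$ such that every sequence $x_0,x_1,\dots$ obtained by orthogonal projections onto these subspaces, in any order, satisfies $\sum_l\|x_{l+1}-x_l\|\le c_0\|x_0\|$.

\begin{corollary}\label{cor:scalar}
For scalar stations, the interior of the set of contractive matrices contains
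\begin{enumerate}
\item every Hurwitz H-matrix;
\item every negative symmetrizable matrix;
\item every $3\times3$ matrix $F=-G$ with $g_{aa}=1$ and $g_{ab}\in[0.6,0.75]$ for $a\ne b$.
\end{enumerate}
\end{corollary}
\begin{proof}
In all three cases $g_{aa}>0$. Put $P_a=I-Ge_ae_a^T/g_{aa}$. We will find a norm and $\gamma>0$ with
\begin{align}\label{eq:strict}
|P_ay|_*\le|y|_*-\gamma|y_a|\qquad\text{for all }a\text{ and }y .
\end{align}
This is enough. For $H=\operatorname{diag}(h_a)\succeq0$ and small $t>0$, the matrix $I+tFH$ is a convex combination of $I$ and the $P_a$, where $P_a$ has weight $th_ag_{aa}$. Hence
\[
|y+tFHy|_*\le|y|_*-t\gamma\textstyle\sum_ah_ag_{aa}|y_a| ,
\]
which gives \eqref{eq:contr}. A small change of $G$ changes $P_ay$ by $y_a$ times a small vector, so \eqref{eq:strict} persists with $\gamma/2$.

In case 1), take $|y|_*=\sum_av_a|y_a|$.

In case 2), $P_a$ is the orthogonal projection onto $\{y_a=0\}$ for the inner product defined by $DG^{-1}$. Let $|y|_*$ be the supremum of $\sum_l|e_{a_l}^Ty^l|$ over all sequences $y^0=y$, $y^{l+1}=P_{a_l}y^l$. It is finite by the theorem just quoted, and it is a norm. It satisfies \eqref{eq:strict} with $\gamma=1$.

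In case 3), take $|y|_*=\sum_a|y_a|+2\sum_{a<b}|y_a-y_b|$. Let $y_a>0$, and differentiate in the direction $-Ge_a$. The term $|y_a|$ contributes $-1$. For each $b\ne a$, the sum $|y_b|+2|y_a-y_b|$ contributes at most $|3g_{ba}-2|\le0.25$. To see this, treat separately $y_b\le0$, $0<y_b<y_a$ and $y_b\ge y_a$. The remaining term contributes at most $2(0.75-0.6)$. The total is at most $-0.2$. Integrating along the segment from $y$ to $P_ay$, and using symmetry for $y_a<0$, gives \eqref{eq:strict} with $\gamma=0.2$.
\end{proof}

No matrix in case 3) is an H-matrix, because the off-diagonal entries of each column of $G$ sum to at least $1.2$. Such a matrix is symmetrizable only if $g_{12}g_{23}g_{31}=g_{21}g_{32}g_{13}$. So Theorem~\ref{thm:exact} covers an open set of matrices on which both known conditions fail.

\subsection{An explicit condition for multivariable stations}
One multivariable station changes the picture for the whole of a strongly connected network.

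\begin{theorem}\label{thm:rigid}
Suppose that all stations are multivariable, or that at least one is and the station graph is strongly connected. Then $(A,B,C)$ has the threshold property if and only if it is minimum phase and $CB$ is negative symmetrizable.
\end{theorem}
\begin{proof}
Sufficiency follows from \eqref{eq:passive} and Theorem~\ref{thm:exact}(b). Assume now the threshold property. By Theorem~\ref{thm:exact}(a), the system is minimum phase and $G$ is invertible. Take the norm in statement 3) of that theorem, and put $V(w)=|Bw|_*$ for $w\in\R^m$. Since $e^{tBHC}B=Be^{-tHG}$, the norm $V$ satisfies
\begin{align}\label{eq:mono}
V(e^{-tHG}w)\le V(w)\qquad(t\ge0,\ H\in\cKb).
\end{align}
Throughout the proof, $y=Gw$.

\emph{Step 1: a condition on gradients.} Let a function $W$ be differentiable at $w$, with gradient $\phi$. Suppose that $W(e^{-tHG}w)\le W(w)$ for each $H\in\cKb$ and all small $t\ge0$. Taking $H=vv^T$, with $v$ supported in one station, gives $(v^T\phi)(v^Ty)\ge0$. It follows that
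\begin{align}\label{eq:grad}
\phi_ay_a\ge0,\qquad\phi_ay_b=\phi_by_a
\end{align}
for all channels $a,b$ of the same station. Indeed, if the equality failed, some $v$ would have $v^T\phi=1$ and $v^Ty=-1$.

\emph{Step 2: the multivariable stations.} Let $a\ne b$ belong to one station, and put $J=e_ae_b^T-e_be_a^T$. The Lipschitz function $V$ is differentiable almost everywhere, and \eqref{eq:grad} gives $\nabla V^TJGw=0$ almost everywhere. By Fubini's theorem and continuity, $V$ is invariant under $e^{tJG}$ for all $t\in\R$.

The linear isometries of $V$ form a compact group, so they preserve a quadratic form $w^TQw$ with $Q=Q^T\succ0$. Differentiating along $e^{tJG}$ gives
\[
(Qw)_ay_b=(Qw)_by_a\quad\text{for all }w .
\]
The linear forms $y_a$ and $y_b$ are independent. Hence $(Qw)_a=dy_a$ and $(Qw)_b=dy_b$ with one constant $d$. Thus, for every multivariable station $i$, the $i$th block row of $Q$ is a multiple $d_i$ of that of $G$.

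The number $g_{aa}$ is an eigenvalue of $e_ae_a^TG$, so $g_{aa}\ge0$ by \eqref{eq:mono}. Since $d_ig_{aa}=Q_{aa}>0$, both $d_i$ and $g_{aa}$ are positive. If all stations are multivariable, then $Q=DG$ with $D\in\cD$, and the proof is complete.

\emph{Step 3: a local equation for the unit sphere.} Now let the station graph be strongly connected, and let channels $1$ and $2$ belong to one station. By Step 2, the leading $2\times2$ block $G_0$ of $G$ is symmetric positive definite. Use the linear coordinates
\[
\eta=G_0^{-1/2}(y_1,y_2)^T,\qquad\omega=(w_3,\dots,w_m).
\]
For $(a,b)=(1,2)$, the flow $e^{tJG}$ fixes $\omega$ and rotates $\eta$ at a nonzero speed. For small $\omega$, the section of the unit ball of $V$ is therefore a disc $\|\eta\|\le\rho(\omega)$. The function $\rho$ is positive and concave, hence Lipschitz, near $\omega=0$.

A \emph{slab} will mean a set $\{w:\max_{a\ge3}|w_a|<\epsilon\}$ with $\epsilon$ small. On a slab, put
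\[
W(w)=\tfrac12\|\eta\|^2-\tfrac12\rho(\omega)^2 .
\]
There the unit ball is $\{W\le0\}$. By \eqref{eq:mono} and Step 1, the relations \eqref{eq:grad} hold for $\phi=\nabla W$ at every point of $\{W=0\}$ where $W$ is differentiable.

Call a channel $a$ \emph{good} if there is $d_a\ge0$ such that $\partial W/\partial w_a=d_ay_a$ almost everywhere on some slab. Channels $1$ and $2$ are good, with $d_1=d_2=1$. Let $I$ be the set of good channels. Equality of mixed distributional derivatives gives
\begin{align}\label{eq:sym}
d_ag_{ab}=d_bg_{ba}\qquad(a,b\in I).
\end{align}
Let $\xi=(w_b)_{b\notin I}$. Integrating the good partial derivatives shows that, on some slab,
\begin{align}\label{eq:split}
W=\tfrac12\sum_{a,b\in I}d_ag_{ab}w_aw_b+\!\sum_{a\in I,\,b\notin I}\!d_ag_{ab}w_aw_b+R(\xi)
\end{align}
with $R$ Lipschitz.

\emph{Step 4: every channel is good.} Let $b\notin I$. Fix a small $\xi$ at which $R$ is differentiable; almost every small $\xi$ qualifies. By \eqref{eq:split}, $W$ is differentiable at all points of the slab with this $\xi$. Moreover $\ell=\partial W/\partial w_b$ is an affine function of $w_I$, and its linear part does not depend on $\xi$.

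Use $(\eta,\zeta)$ as affine coordinates for $w_I$, where $\zeta=w_{I\setminus\{1,2\}}$ may be absent. The relations \eqref{eq:grad} hold on all of
\[
\Sigma=\{(\eta,\zeta):\ \|\eta\|=\rho(\zeta,\xi),\ \zeta\text{ small}\}.
\]
This is a continuous family of circles, and no affine hyperplane contains it. We show that each of the following two situations makes $b$ good, and so cannot occur.

(i) \emph{$g_{ba}\ne0$ for some $a\in I$.} Write
\[
y_b=p_1^T\eta+p_2^T\zeta+p_3^T\xi,\qquad(p_1,p_2)\ne0 .
\]
Since $\ell y_b\ge0$ on $\Sigma$, the function $\ell$ vanishes wherever $y_b$ changes sign on $\Sigma$.

If $p_1\ne0$, then for all small $\zeta$ and $\xi$ the line $y_b=0$ in the $\eta$-plane crosses the circle at two points. So $\ell$ vanishes on that line. If $p_1=0$, then for small $\xi$ the equation $p_2^T\zeta+p_3^T\xi=0$ has small solutions $\zeta$. At every point of the circle over such a $\zeta$, the function $y_b$ changes sign on $\Sigma$. So $\ell$ vanishes on that circle, and hence on its plane.

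In both cases $\ell$ vanishes on a nonempty relatively open subset of the hyperplane $\{y_b=0\}$. Therefore $\ell=d_by_b$, and $d_b\ge0$ by the sign condition. Comparing linear parts shows that $d_b$ does not depend on $\xi$. Thus $b$ is good.

(ii) \emph{$b$ belongs to the same station as some $a\in I$.} By \eqref{eq:grad}, $y_a(\ell-d_ay_b)=0$ on $\Sigma$. Since $g_{aa}>0$, the affine function $y_a$ is not constant in $(\eta,\zeta)$. It is therefore nonzero on an open dense subset of $\Sigma$. So $\ell-d_ay_b$ vanishes on $\Sigma$, and hence identically. Thus $b$ is good.

Consequently $I$ is a nonempty union of stations, and no edge of the station graph leaves it. By strong connectivity, $I$ contains every channel.

\emph{Step 5: conclusion.} Now $W$ is a quadratic polynomial on a slab. For $a\neq b$ in one station, \eqref{eq:grad} gives $(d_a-d_b)y_ay_b=0$ on $\Sigma$. The density argument of (ii) then gives $d_a=d_b$. So $D=\operatorname{diag}(d_a)$ is constant on each station, and $DG$ is symmetric by \eqref{eq:sym}.

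If $d_a>0$ and $g_{ab}\ne0$, then $d_b>0$ by \eqref{eq:sym}. Since $d_1=1$, strong connectivity gives $D\in\cD$. Finally, $DG$ is symmetric and invertible, and $e^{-tDG}$ is bounded for $t\ge0$ by \eqref{eq:mono}. Hence $DG\succ0$.
\end{proof}

\begin{remark}
The test in Theorem~\ref{thm:rigid} consists of the linear equations $d_iC_iB_j=d_j(C_jB_i)^T$ and a definiteness check. For two stations with two channels each, the matrix
\[
CB=-\begin{bmatrix}I_2&\epsilon I_2\\0&I_2\end{bmatrix}
\]
is a Hurwitz H-matrix and is block diagonally dominant for small $\epsilon$. Yet for $\epsilon\ne0$ no system with this $CB$ has the threshold property. In contrast, for scalar stations every matrix close enough to a negative symmetrizable one is contractive, by Corollary~\ref{cor:scalar}.
\end{remark}

\subsection{Gains with a speed limit}
A much larger class of matrices is admissible if the gains are locally absolutely continuous and satisfy
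\begin{align}\label{eq:speed}
\Big\|\frac{d}{dt}K(t)^{-1}\Big\|\le\delta\quad\text{almost everywhere}.
\end{align}
For scalar stations this reads $|\dot k_i|\le\delta k_i^2$. It places no bound on the sizes of the gains or on their ratios. If $\|\dot K\|\le\sigma$ and $K\succeq\bar kI$, then \eqref{eq:speed} holds as soon as $\bar k^2\ge\sigma/\delta$.

\begin{theorem}\label{thm:slow}
(a) Let $CB$ be strongly $\cK$-stable. There are $\delta,c,M_1>0$, depending only on $CB$ and the block sizes, such that \eqref{eq:fast} holds for every $\bar k>0$ and every gain with $K\succeq\bar kI$ that satisfies \eqref{eq:speed}. If the system is also minimum phase, then for each $\lambda\in(0,\beta_0)$ and $\bar k$ as in \eqref{eq:thr}, the bound \eqref{eq:ues} holds with one constant $M$ for all these gains.

(b) The following statements are equivalent.
\begin{enumerate}
\item The system is minimum phase and $CB$ is strongly $\cK$-stable.
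\item Each system in some neighborhood of $(A,B,C)$ is stabilized, for some $\delta>0$, by all sufficiently large gains that satisfy \eqref{eq:speed}.
\item Each system in some neighborhood of $(A,B,C)$ is stabilized by all sufficiently large constant gains.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The matrix $F^T$ is also strongly $\cK$-stable, because $F^TK$ and $FK$ have the same eigenvalues. Let $c_1$ be a constant for which \eqref{eq:sylv} holds for both $G$ and $G^T$. Put
\[
\delta=(2c_1+4c_1^2\|G\|)^{-1},\qquad c=(4c_1)^{-1}.
\]

\emph{Step 1: a Lyapunov function for frozen gains.} Put $E=K^{-1}$. Since $-GK$ is Hurwitz, the equation $XGK+KG^TX=K^2$ has a unique solution $X=X^T\succ0$, which depends smoothly on $K$. With $Z=XE$, the equation becomes
\begin{align}\label{eq:lyap}
Z^TG+G^TZ=I .
\end{align}
Lemma~\ref{lem:sylv} gives $\|Z\|\le c_1$. By \eqref{eq:lyap}, $\|v\|\le2\|G\|\|Zv\|$ for all $v$. The symmetric positive definite matrix $E^{1/2}XE^{1/2}$ is similar to $Z$. Hence
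\begin{align}\label{eq:equiv}
(2\|G\|)^{-1}K\preceq X\preceq c_1K .
\end{align}

\emph{Step 2: its time derivative.} Put $Y=G^{-T}\dot Z^T$. Differentiating \eqref{eq:lyap} gives $G^T(Y+Y^T)G=0$, so $Y$ is skew-symmetric. Since $Z^T=EX$,
\begin{align}\label{eq:Y}
G^TYE=\dot EZ+E\dot XE .
\end{align}
Skew-symmetry gives $EYG=-(G^TYE)^T$, and $E\dot XE$ is symmetric. Therefore
\[
EYG+G^TYE=\dot EZ-Z^T\dot E .
\]
Lemma~\ref{lem:sylv}, applied to $Y$, gives $\|YE\|\le2c_1^2\delta$. By \eqref{eq:Y},
\[
\|E\dot XE\|\le(2c_1^2\|G\|+c_1)\delta=\tfrac12 .
\]
Along $\dot y=-GKy$ we thus have, using \eqref{eq:equiv},
\[
\tfrac{d}{dt}\,y^TXy\le-\tfrac12\|Ky\|^2\le-2c\bar k\,y^TXy .
\]
Write $K_t=K(t)$, $\Psi=\Psi(t,s)$ and $\vartheta=(2c_1\|G\|)^{1/2}e^{-c\bar k(t-s)}$. By \eqref{eq:equiv},
\begin{align}\label{eq:w1}
\|K_t^{1/2}\,\Psi\,K_s^{-1/2}\|\le\vartheta .
\end{align}

\emph{Step 3: the dual estimate.} For fixed $t$, the matrix $S(s)=G^T\Psi(t,s)^TG^{-T}$ satisfies $dS/ds=G^TK(s)S$ and $S(t)=I$. So it is the transition matrix for $G^T$ and the time-reversed gain, which also satisfies \eqref{eq:speed}. Applying \eqref{eq:w1} to it and transposing gives
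\begin{align}\label{eq:w2}
\|K_t^{-1/2}\,G^{-1}\Psi G\,K_s^{1/2}\|\le\vartheta .
\end{align}

\emph{Step 4: removing the weights.} Write $K_t=O_t\Lambda_tO_t^T$, with $O_t\in\mathcal O$ and $\Lambda_t$ diagonal with nonincreasing entries. By Lemma~\ref{lem:pivot} there is a factorization $O_t^TGO_t=L_tU_t$, with $L_t$ unit lower triangular and $U_t$ upper triangular. Since $\mathcal O$ is compact, $L_t^{\pm1}$ and $U_t^{\pm1}$ are bounded independently of the gain. By the ordering of $\Lambda_t$, so are
\[
\Lambda_t^{1/2}L_t^{\pm1}\Lambda_t^{-1/2}\quad\text{and}\quad\Lambda_t^{-1/2}U_t^{\pm1}\Lambda_t^{1/2}.
\]
Consider the matrix
\[
\Theta=L_t^{-1}O_t^T\Psi O_sL_s=U_tO_t^TG^{-1}\Psi GO_sU_s^{-1}.
\]
The first expression and \eqref{eq:w1} give $\|\Lambda_t^{1/2}\Theta\Lambda_s^{-1/2}\|\le c_2\vartheta$. The second expression and \eqref{eq:w2} give $\|\Lambda_t^{-1/2}\Theta\Lambda_s^{1/2}\|\le c_2\vartheta$. Here $c_2$ does not depend on the gain.

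The $(a,b)$ entries of these two matrices have product $\Theta_{ab}^2$. So $|\Theta_{ab}|\le c_2\vartheta$ for all $a,b$. Since $\Psi=O_tL_t\Theta L_s^{-1}O_s^T$, this proves \eqref{eq:fast}. The last claim of (a) follows from Lemma~\ref{lem:inter}.

(b) Statement 1) is an open condition, so it implies 2) by part (a). Clearly 2) implies 3).

Assume 3). The map $B'\mapsto CB'$ is linear and onto, so every $F'$ near $F$ equals $CB'$ for some $B'$ near $B$. For $K\in\cK$, the matrix $A+\theta B'KC$ is Hurwitz for large $\theta$. Hence $B'KC$, and with it $F'K$, has no eigenvalue with positive real part. Apply this with $F'+\epsilon K^{-1}$ in place of $F'$, where $\epsilon>0$ is small. It follows that $F'K$ is Hurwitz. Thus $F$ is strongly $\cK$-stable, and in particular invertible.

By \eqref{eq:zeros}, the system $(A+\epsilon I,B,C)$ has no zero with positive real part for small $\epsilon>0$. Its zeros are those of $(A,B,C)$ shifted by $\epsilon$. So $(A,B,C)$ is minimum phase.
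\end{proof}

\begin{remark}
Two comments on Theorem~\ref{thm:slow} follow.
\begin{itemize}
\item A convex sufficient test is $DF+F^TD\prec0$ for some $D\in\cD$. This condition is open, and it makes $DK$ a Lyapunov matrix for $FK$. For scalar stations it holds for every Hurwitz H-matrix \cite{kaszkurewicz}. For any block sizes it holds whenever $CB+(CB)^T\prec0$, however large the skew-symmetric part is.
\item The smallness of $\delta$ cannot be dropped. Take two scalar stations and $G=\left[\begin{smallmatrix}1&2\\-2&1\end{smallmatrix}\right]$, which passes the convex test. The projection $P_a$ is the limit of $e^{-tGe_ae_a^T}$ as $t\to\infty$, and $P_2P_1$ has the eigenvalue $-4$. So some smooth periodic gain $K_0(t)$ gives $\dot y=FK_0(t)y$ a Floquet multiplier outside the unit disc. The gains $\theta K_0(\theta t)$ all satisfy \eqref{eq:speed} with the same constant. After rescaling time, $A$ enters as $A/\theta$. For large $\theta$ these gains therefore destabilize any given system with $CB=-G$.
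\end{itemize}
\end{remark}

\section{Discussions and comparisons with other solutions}\label{sec:disc}
\subsection{Conditions for arbitrary gains}
The theorem of \cite{sun} is the case of Theorem~\ref{thm:exact}(b) in which the stations are scalar and the norm is a weighted 1-norm. The passivity condition is the case of a quadratic norm. The construction of a norm from trajectories is classical \cite{molchanov}. Norms that contract under oblique projections, as in \eqref{eq:strict}, appear in work on the Skorokhod problem \cite{dupuis} and on infinite matrix products \cite{vladimirov}. Theorem~\ref{thm:exact} adds that such a norm condition is exactly what the conclusion of \cite{sun} requires, even if only convergence for each continuous gain is assumed.

The sufficiency part of Theorem~\ref{thm:rigid} is the standard passivity argument. The necessity part is in the spirit of the characterizations of Euclidean norms by contractive projections \cite{kakutani}. Its particular feature is that symmetry spreads from a single multivariable station to all scalar stations of a strongly connected network. We have not found this result in the literature.

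\subsection{Conditions for constant and speed-limited gains}
For constant scalar gains, the role of strong D-stability was identified by Abed \cite{abed}. We do not claim as new the equivalence of statements 1) and 3) of Theorem~\ref{thm:slow}(b) in that case. Lyapunov functions that depend on the frozen gain also appear in \cite{casasanta}.

Theorem~\ref{thm:slow} lets the gains vary in time and lets each be a full symmetric matrix. It also bounds the overshoot independently of their ratios. Two steps make this possible. Inequality \eqref{eq:sylv}, applied to a skew-symmetric matrix, controls the derivative of the Lyapunov matrix. The combination of \eqref{eq:w1} with \eqref{eq:w2} removes the gain-dependent weights.

\subsection{Scope of the results}
For scalar stations, Theorem~\ref{thm:exact} involves a search over norms, and we give no finite test for contractivity. The same applies to networks that mix scalar and multivariable stations and are not strongly connected.

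Part (b) of that theorem concerns all minimum-phase systems with a given $CB$. A particular system can have the threshold property without $CB$ being contractive, and part (a) then decides. For example, take two scalar stations and $G=\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$. The 1-norm shows that $(-I,F,I)$ has the threshold property. On the other hand, $P_1(I+tF)e_1=e_2$ and $P_2e_2=-e_1$. Any norm with $\mu_*(FH)\le0$ for all $H\in\cKb$ makes $P_1$ and $P_2$ nonexpansive, so it has $\mu_*(F)\ge0$.

Finally, our results concern stabilization by all large gains. They do not decide when \emph{some} gain stabilizes a system without this property.

\section{Conclusion}\label{sec:concl}
For square systems with $B$ and $C$ of full rank, we have replaced the H-matrix hypothesis of \cite{sun} by exact conditions and extended the analysis to symmetric block-diagonal gains. Contractivity of $CB$ is the weakest condition on $CB$ under which every minimum-phase system is stabilized by all large gains. If all stations are multivariable, or if one is and the network is strongly connected, it reduces to negative symmetrizability. Under a sufficiently small speed limit on the inverse gain, minimum phase and strong $\cK$-stability are the exact conditions that survive perturbations of the system.

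\end{document}
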